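# Bootstrap Inference for Smoothed Densities and Their Level Sets in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap confidence sets for a kernel-smoothed density and its level sets are usually justified by bounds that deteriorate with the dimension $d$. We prove bounds that do not involve $d$. Take a smooth radial kernel with at most Gaussian tails, any distribution and any bandwidth. After normalization, the supremum loss, its bootstrap version and a Gaussian supremum are close in Lévy distance once an effective sample size, the analogue of $nh^d$, exceeds a fixed power of $\log n$. For the Gaussian kernel, the same holds for the Hausdorff loss of a level set under a quantitative gradient condition. Under these conditions, bootstrap confidence sets widened by a vanishing margin are valid uniformly in $d$, even for $d\gg n$. We also show that coverage can tend to zero if the supremum is restricted to a cube containing the data, or if the kernel is too rough.

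*Keywords:* High-dimensional bootstrap, confidence bands, Hausdorff distance, Gaussian isoperimetry

## 1 Introduction

Chen, Genovese and Wasserman (2017), hereafter CGW, argue that level-set inference should target the smoothed density $p_h$, the mean of the kernel density estimator $\hat p_h$. This target exists for every distribution and involves no bias. They build confidence sets for
$$D_h=\{x:p_h(x)=\lambda\}$$
by bootstrapping either the Hausdorff loss (Method 1) or the supremum loss (Method 2). They also design displays for data with too many coordinates to plot.

Their theory, however, treats $d$ as a constant, and the difficulty goes beyond tracking constants. The standard proofs replace the supremum over $x$ by a maximum over a grid whose log-cardinality is small relative to $n$. When $d$ is large, no such grid need exist (Remark 3). So it is unclear whether the bootstrap can be trusted for high-dimensional data, however much one smooths.

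We show that it can, provided that the kernel averages over enough observations. Our contributions are as follows.

1. For smooth radial kernels with at most Gaussian tails, we give Gaussian and bootstrap approximations to the supremum loss. There is no assumption on the distribution, and the error depends only on the effective sample size and $\log n$ (Theorems 3 and 5).
2. For the Gaussian kernel, we do the same for the Hausdorff loss under a gradient condition (Theorems 3 and 4).
3. We show that Method 2 can have limiting coverage zero when the supremum is taken over a compact set containing the support, as in CGW, instead of over $\mathbb R^d$ (Theorem 6).
4. For the kernels $(1-|x|^2)_+^b$, we show that the slightly widened bootstrap band is valid uniformly in $d$ when $b>1$, and is not when $0<b<1$ (Theorems 5 and 6).

The main tool is a substitute for the grid (Lemma 2). We use randomly drawn *virtual points*, which need not correspond to any point of $\mathbb R^d$. Their number does not depend on $d$, and the same virtual points reproduce the supremum for the sample and for the resample.

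*Related Work.* In fixed dimension, bootstrap bands for density estimators were studied by Neumann (1998), and confidence regions for level sets by Mammen and Polonik (2013), CGW, and Qiao and Polonik (2019). The general theory of Chernozhukov, Chetverikov and Kato (2014, 2016) gives errors polynomial in the VC index. That index grows with $d$ for kernel classes, so $d$ is limited to a small power of $n$. The deviation bounds of Kim et al. (2019) and Portier (2026) also rest on entropy conditions. For positive definite kernels, Hilbert space arguments give a dimension-free $n^{-1/2}$ bound on the loss (Gretton et al., 2012), but not its distribution.

Other dimension-free bootstrap results use variance decay (Lopes, Lin and Müller, 2020) or special sampling laws and sets (Chernozhukov and Koike, 2026). The latter paper also gives a bootstrap failure for overlapping projected balls. Giessing (2023) states an entropy-free approximation for general classes, which we discuss in Remark 4.

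Our construction draws on two earlier ideas. Goodman (1988) showed that a rescaled Gaussian sample approximates the unit ball of its reproducing kernel Hilbert space. Gaussian perturbation of a linear predictor is standard in PAC-Bayes analysis (Langford and Shawe-Taylor, 2002). In addition, Lemma 1 adapts the localization argument of Srebro, Sridharan and Tewari (2010), and Lemma 8 uses the smoothing method of Chernozhukov, Chetverikov and Kato (2013).

*Outline.* Section 2 fixes notation. Section 3 gives the Gaussian approximations, and Section 4 the confidence sets and counterexamples. Section 5 discusses limitations. Proofs are in Section 6.

## 2 Technical Background

### 2.1 Smoothed Densities and Level Sets

Let $X_1,\dots,X_n$, $n\ge3$, be independent with law $P$ on $\mathbb R^d$, and let $P_n$ be their empirical measure. For a profile $\phi$ and a nonrandom bandwidth $h>0$, put
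$$k_x(y)=\phi(|x-y|^2/h^2),\qquad p_h(x)=Pk_x,\qquad \hat p_h(x)=P_nk_x .$$
We omit the normalizing constant of the kernel, which only rescales the levels. The Gaussian kernel is $\phi(t)=e^{-t/2}$.

Let $P_n^*$ be the empirical measure of $n$ draws from $P_n$, and let $\hat p_h^*(x)=P_n^*k_x$. The level sets of $p_h,\hat p_h,\hat p_h^*$ at $\lambda>0$ are $D_h,\hat D_h,\hat D_h^*$. Write $\mathbb G_n=\sqrt n(P_n-P)$ and $\mathbb G_n^*=\sqrt n(P_n^*-P_n)$. Let $\mathbb B$ be the centered Gaussian process with the covariance of $\mathbb G_n$.

### 2.2 Effective Sample Size

Let $\omega_x(y)=\exp\{-|x-y|^2/(2h^2)\}$, and define
$$\sigma^2=\sup_xP\omega_x^2,\qquad N=n\sigma^2 .$$
For a fixed bounded density and $h\to0$, we have $N\asymp nh^d$. For $P=\mathcal N(0,I_d)$ we have $\sigma^2=(1+2/h^2)^{-d/2}$, so $h^2=2d/\log n$ gives $N\ge\sqrt n$ in every dimension. Thus $N$ can be large without sparsity, low intrinsic dimension or eigenvalue decay.

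### 2.3 Distances

Write $B(x,r)$ for the closed ball, $E\oplus r=\bigcup_{x\in E}B(x,r)$, and $\mathsf{Haus}$ for the Hausdorff distance, taken to be $\infty$ if either set is empty. The losses and their bootstrap versions are
$$W_n=\mathsf{Haus}(\hat D_h,D_h),\qquad W_n^*=\mathsf{Haus}(\hat D_h^*,\hat D_h),$$
$$M_n=\sup_{\mathbb R^d}|\hat p_h-p_h|,\qquad M_n^*=\sup_{\mathbb R^d}|\hat p_h^*-\hat p_h| .$$

The Lévy distance $\mathsf L(U,V)$ is the smallest $\epsilon\ge0$ such that
$$\mathbb P(U\le t-\epsilon)-\epsilon\le\mathbb P(V\le t)\le\mathbb P(U\le t+\epsilon)+\epsilon\quad\text{for all }t.$$
We write $\mathsf L^*$ when the law of the first argument is conditional on the sample.

## 3 Asymptotic Theory

**Assumptions.**

**(K)** $\phi\in C^1[0,\infty)$, and there are $A>0$ and $\beta\in(0,1]$ such that, for $t\ge0$ and $0\le v\le1$,
$$|\phi(t)|+|\phi'(t)|\le Ae^{-t/2},\qquad|\phi'(t+v)-\phi'(t)|\le Ae^{-t/2}v^\beta .$$

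**(G)** $D_h\neq\emptyset$, and there is $g\in(0,1/2]$ such that $h|\nabla p_h(x)|\ge g\lambda$ whenever $|p_h(x)-\lambda|\le g\lambda$.

The Gaussian, biweight and triweight kernels satisfy (K) with $\beta=1$. Condition (G) is a quantitative form of the usual gradient condition and is used only for the Hausdorff loss. For the Gaussian kernel with $P=\mathcal N(0,I_d)$, $h^2=d$ and $\lambda=1/4$, it holds with $g=1/4$ for every $d$.

Throughout, $\ell=\log n$. The letter $C$ denotes a constant that depends **only on $A$ and $\beta$** and may change between occurrences. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le C\ell^Cv$. Rescaling the data reduces everything to $h=1$, which we assume in the next two lemmas.

**Lemma 1 (Uniform Deviation).** *Let $\mathbb G$ be the empirical process of $n$ or $2n$ independent draws from any law $Q$ on $\mathbb R^d$. Let $\psi(y,t)$ be measurable, and $C^1$ in $t\ge0$, with $|\psi|+|\partial_t\psi|\le e^{-t/2}$. With probability at least $1-n^{-50}$,*
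$$|\mathbb G\,\psi(\cdot,|x-\cdot|^2)|\lesssim(Q\omega_x^2+1/n)^{1/2}\quad\text{for all }x\in\mathbb R^d .$$

We treat both losses through weighted suprema. Fix $\tau\in[1/n,1]$ and put $s(x)=(\tau+P\omega_x^2)^{1/2}$. Let $\mathcal G=\{\mathbb G_n,\mathbb G_{2n},\mathbb G_n^*\}$, where $\mathbb G_{2n}$ uses $n$ further observations. For a weight function $a\ge0$, define
$$S_{\mathbb G}(a)=\sup_xa(x)|\mathbb Gk_x| .$$

Set $R^2=40\ell$ and $u_x(y)=\min(|x-y|^2,R^2)$. Given $\gamma>0$, put $\varepsilon=1000\,\ell\gamma$, and define
$$x\sim x'\iff P(|u_x-u_{x'}|>4\varepsilon)\le2n^{-10},\qquad a^+(x)=\sup_{x'\sim x}a(x').$$
Thus $x\sim x'$ means that the two points are at nearly the same truncated distance from a typical observation. In high dimension, such points can be far apart.

**Lemma 2 (Finite Reduction).** *Assume (K), $0\le a\le1/s$, $\gamma\ge1/n$ and $\varepsilon\le1/4$. There are nonrandom functions $f_1,\dots,f_M$ with*
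$$\log(2M)\lesssim\gamma^{-2},\qquad|f_j|\le C\tau^{-1/2},\qquad Pf_j^2\le C,$$
*and a number $\delta\lesssim\gamma^\beta+(n\tau)^{-1/2}$, such that with probability at least $1-Cn^{-2}$,*
$$S_{\mathbb G}(a)-\delta\le\max_j|\mathbb Gf_j|\le S_{\mathbb G}(a^+)+\delta\quad\text{for all }\mathbb G\in\mathcal G .$$

For the supremum loss, $a$ is constant, so $a^+=a$. For the Hausdorff loss, $a$ depends on $x$ through $p_h(x)$ and $|\nabla p_h(x)|$. Both quantities turn out to be nearly invariant under $\sim$.

For the Gaussian kernel under (G), define
$$N_\lambda=n\min_{x\in D_h}Pk_x^2,\qquad\kappa=\max_{x\in D_h}\frac{(Pk_x^2)^{1/2}}{|\nabla p_h(x)|}.$$
Note that $n\lambda^2\le N_\lambda\le n\lambda$. The approximating Gaussian suprema are
$$Z=\sup_{x\in\mathbb R^d}|\mathbb Bk_x|,\qquad Z_\lambda=\sup_{x\in D_h}\frac{|\mathbb Bk_x|}{|\nabla p_h(x)|}.$$

**Theorem 3 (Gaussian Approximation).**

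*(a) Under (K), for all $n,d,P,h$,*
$$\mathsf L\big(\sqrt nM_n/\sigma,\;Z/\sigma\big)\le\Delta_n:=C\ell^CN^{-\beta/(8+8\beta)} .$$

*(b) For the Gaussian kernel, for all $n,d,P,h,\lambda$ satisfying (G),*
$$\mathsf L\big(\sqrt nW_n/\kappa,\;Z_\lambda/\kappa\big)\le\Delta_{n,\lambda}:=C\ell^Cg^{-1}N_\lambda^{-1/16}.$$

## 4 Statistical Inference

Fix $\alpha\in(0,1)$. Let $\hat w$ and $\hat m$ be the conditional $(1-\alpha)$-quantiles of $W_n^*$ and $M_n^*$.

### 4.1 Method 1: Hausdorff Loss

Put
$$\hat\kappa=\max_{x\in\hat D_h}\frac{(P_nk_x^2)^{1/2}}{|\nabla\hat p_h(x)|},\qquad\hat w_\pm=\hat w\pm\frac{\hat\kappa}{\sqrt n\log n}.$$

**Theorem 4.** *Use the Gaussian kernel and assume (G).*

*(a) With probability at least $1-C/n$, we have $\mathsf L^*(\sqrt nW_n^*/\kappa,\sqrt nW_n/\kappa)\le\Delta_{n,\lambda}$.*

*(b) The radii $\hat w_\pm$ satisfy*
$$\mathbb P(W_n\le\hat w_+)\ge1-\alpha-\Delta_{n,\lambda},\qquad\mathbb P(D_h\subset\hat D_h\oplus\hat w_-)\le1-\alpha+\Delta_{n,\lambda}.$$

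*(c) If also $\operatorname{Var}k_x(X_1)\ge v^2\kappa^2|\nabla p_h(x)|^2$ on $D_h$ for some $v>0$, then no margin is needed:*
$$\big|\mathbb P(D_h\subset\hat D_h\oplus\hat w)-(1-\alpha)\big|\le\Delta_{n,\lambda}/v^2 .$$

Thus $\hat D_h\oplus\hat w_+$ is an asymptotically valid confidence set along any sequence of models with $\Delta_{n,\lambda}\to0$, however fast $d$ grows.

### 4.2 Method 2: Supremum Loss

Put $\hat\sigma^2=\sup_xP_n\omega_x^2$ and $\hat m_\pm=\hat m\pm\hat\sigma/(\sqrt n\log n)$.

**Theorem 5.** *Assume (K), and let $n,d,P,h$ be arbitrary.*

*(a) With probability at least $1-C/n$, we have $\mathsf L^*(\sqrt nM_n^*/\sigma,\sqrt nM_n/\sigma)\le\Delta_n$.*

*(b) The widths $\hat m_\pm$ satisfy*
$$\mathbb P(M_n\le\hat m_+)\ge1-\alpha-\Delta_n,\qquad\mathbb P(M_n\le\hat m_-)\le1-\alpha+\Delta_n .$$

*(c) For the Gaussian kernel with $\sigma^2\le1/2$ and $\alpha\le1/4$, part (b) also holds with $\hat m_\pm=(1\pm1/\log n)\,\hat m$.*

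On the event $M_n\le\hat m_+$, the set $\{x:|\hat p_h(x)-\lambda|\le\hat m_+\}$ contains $D_h$ for all $\lambda$ at once, including critical levels. Part (c) shows that the bootstrap width is correct up to a factor $1+o(1)$. Its condition $\sigma^2\le1/2$ only excludes distributions with substantial mass within about one bandwidth of a single point.

*Remark 1.* A uniform result needs some margin. Take the Gaussian kernel, $h=1$ and $P=(1-1/n)\delta_0+n^{-1}\delta_1$ on $\mathbb R$, so that $N\ge n-1$. With probability tending to $1/e$, all observations equal $0$, and then $\hat m=0<M_n$.

### 4.3 When the Bootstrap Fails

Let $e_1,\dots,e_d$ be the standard basis. Both examples below have $h=1$, $d=n^3$ and $N\ge n/e$.

**Theorem 6.**

*(a) Take the Gaussian kernel, $P$ uniform on $\{e_j\}$, and $\mathbb K=[0,1]^d$. In probability,*
$$\sup_{\mathbb K}|\mathbb G_nk_x|\to\frac1e,\qquad\sup_{\mathbb K}|\mathbb G_n^*k_x|\to\frac{\sqrt{1-1/e}}{e},\qquad\sup_{\mathbb K}|\mathbb Bk_x|\to\frac1{e\sqrt2}.$$
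*If $\hat m$ is computed from the supremum over $\mathbb K$ and $\lambda=1/e$, then*
$$\mathbb P\big(D_h\cap\mathbb K\subset\{|\hat p_h-\lambda|\le\hat m_+\}\big)\to0 .$$

*(b) Take $\phi(t)=(1-t)_+^b$ with $0<b<1$, and $P$ uniform on $\{e_j/\sqrt2\}$. With suprema over $\mathbb R^d$, we have $\mathbb P(M_n\le\hat m_+)\to0$.*

For $b>1$, the profile in (b) satisfies (K) with $\beta=\min(b-1,1)$, so Theorem 5 applies.

*Remark 2.* Theorems 3 and 5 apply to the model in (a). The three processes therefore have asymptotically equal suprema over $\mathbb R^d$ but different suprema over $\mathbb K$. In particular, our results cannot come from a uniform coupling of the processes.

*Remark 3.* In the same model, $\operatorname{Var}k_x(X_1)\le C/d$. By Bernstein's inequality, the maximum of $|\mathbb G_nk_x|$ over any nonrandom set of $\exp\{o(\sqrt n)\}$ points tends to zero in probability. An ordinary grid of this size misses the supremum entirely.

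*Remark 4.* Attach an independent random sign $\zeta$ to each observation in (a), and consider the bounded class $\{k_x+\zeta:x\in\mathbb K\}$. The proof of (a) shows that the empirical and Gaussian suprema of the absolute value converge in law to $\max(1/e+\xi,-\xi)$ and $1/(e\sqrt2)+|\xi|$, where $\xi$ is standard normal. These limits are different and nondegenerate. Hence a bounded envelope and a lower bound on the variance of the Gaussian supremum do not suffice for Gaussian approximation. Corollary 7 of Giessing (2023, September version) therefore cannot hold in the generality stated.

## 5 Discussion

For smooth radial kernels, the effective sample size controls the bootstrap for $p_h$ in every dimension. For the Gaussian kernel, the same is true for regular level sets. Neither statement concerns the bias $p_h-p$, and in high dimension a large $N$ may require heavy smoothing.

We have not optimized the exponents. In fixed dimension, where $g\asymp h$, the known rates are faster and allow smaller bandwidths for Method 1. We also do not address the cost of computing the suprema. The Epanechnikov kernel, $b=1$, lies exactly between Theorems 5 and 6 and remains open.

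## 6 Proofs

We take $h=1$ and drop it from the notation. We may assume that $n$ is large, since otherwise the claims hold by increasing $C$. Below, $\xi$ is a standard Gaussian vector and $\bar\Phi$ is the standard normal tail function. Note that $e^{-R^2/2}=n^{-20}$. The empirical processes are continuous in $x$, so their weighted suprema reduce to countable ones.

We use the following known facts. For (F1)–(F3), see Ledoux and Talagrand (1991, Chapters 1 and 3).

- **(F1)** Dual Sudakov inequality: for a seminorm $\|\cdot\|$ on $\mathbb R^k$, the Euclidean unit ball is covered by at most $\exp\{C(\mathbb E\|\xi\|)^2/\eta^2\}$ sets of $\|\cdot\|$-diameter at most $\eta$.
- **(F2)** Gaussian isoperimetry: if $\mathbb P(\xi\notin\mathcal A)\le\bar\Phi(t)$, then $\mathbb P(\xi\notin\mathcal A\oplus\rho)\le\bar\Phi(t+\rho)$.
- **(F3)** If $Y=\sup_x|Y_x|$ for a bounded, separable, centered Gaussian process, then $\mathbb EY\le C\operatorname{median}(Y)$.
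- **(F4)** If also every $Y_x$ has variance at least $v^2$, then $\mathbb P(t<Y\le t+u)\le uv^{-2}\mathbb EY$. This follows from Chernozhukov and Koike (2026, Corollary 1) by taking limits over finite index sets.
- **(F5)** Talagrand's inequality (Bousquet, 2002): for functions bounded by $1$ with variances at most $r^2$, and sample size at least $n$, we have $\sup|\mathbb Gf|\le2\mathbb E\sup|\mathbb Gf|+C(r\sqrt t+t/\sqrt n)$ with probability at least $1-e^{-t}$.
- **(F6)** Under (K), $\phi$ has bounded variation. For each fixed $d$, the class $\{k_x\}$ is therefore of VC type (Nolan and Pollard, 1987), and hence Donsker.

### Proof of Lemma 1

Let $Y_1,\dots,Y_m$ be the draws and $Q_m$ their empirical measure. Write $\psi_x=\psi(\cdot,|x-\cdot|^2)$.

**Part 1: Covering.** There are unit vectors $\Psi(x)$ in a Hilbert space with $\langle\Psi(x),\Psi(y)\rangle=e^{-|x-y|^2/R^2}$. Then
$$u_x(y)=-R^2\log\max\{\langle\Psi(x),\Psi(y)\rangle,\,1/e\},$$
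which is an $eR^2$-Lipschitz function of the inner product.

Apply (F1) in the span of the $\Psi(Y_i)$ to the seminorm $\max_i|\langle\cdot,\Psi(Y_i)\rangle|$, whose Gaussian mean is at most $C\sqrt\ell$. For $\eta\le1$, this splits $\mathbb R^d$ into at most $\exp(C\ell^3/\eta^2)$ cells, within each of which $\max_i|u_x(Y_i)-u_{x'}(Y_i)|\le\eta$. For $x,x'$ in one cell,
$$|\psi_x(Y_i)-\psi_{x'}(Y_i)|\le C\eta\,\omega_x(Y_i)+Cn^{-20}.$$

**Part 2: Localization.** For $r\ge n^{-1/2}$, let
$$T_r=\{x:Q\omega_x^2\le r^2\},\qquad\hat r^2=r^2+\sup_{T_r}Q_m\omega_x^2 .$$
In $L^2(Q_m)$, the class $\{\psi_x:x\in T_r\}$ has radius at most $\hat r$. Its cells have diameter at most $C\eta\hat r$ when $\eta\ge1/n$. Symmetrization and Dudley's bound, truncated at $\eta=1/n$, give
$$\mathbb E\sup_{T_r}|\mathbb G\psi_x|\le C\,\mathbb E\hat r\left(\frac{\sqrt m}{n}+\int_{1/n}^1\frac{\ell^{3/2}}{\eta}\,d\eta\right)\lesssim\mathbb E\hat r .$$

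The choice $\psi=e^{-t}/2$ yields $\mathbb E\hat r^2\le2r^2+C\ell^Cr\,\mathbb E\hat r$, so $\mathbb E\hat r\lesssim r$. Now apply (F5) with $t=60\ell$, and take a union bound over $r=2^j/\sqrt n\le2$. ∎

Taking $Q=P$ and $\psi=e^{-t}/2$ gives, with probability at least $1-n^{-50}$,
$$|P_n\omega_x^2-P\omega_x^2|\lesssim n^{-1/2}(P\omega_x^2+1/n)^{1/2}\quad\text{for all }x.\tag{1}$$
Hence $P_n\omega_x^2+1/n\lesssim P\omega_x^2+1/n$. Applying Lemma 1 also conditionally with $Q=P_n$, we obtain, for each fixed $\psi$ and with probability at least $1-4n^{-50}$,
$$|\mathbb G\psi_x|\lesssim(P\omega_x^2+1/n)^{1/2}\le s(x)\quad\text{for all }x\text{ and all }\mathbb G\in\mathcal G .\tag{2}$$

### Proof of Lemma 2

Here "the data" means $X_1,\dots,X_{2n}$ together with the resample. Extend $\phi$ to $[-1,0]$ by its tangent line at $0$.

**Part 1: Spheres.** Let $T=\{x:P\omega_x^2>1/n\}$. For $x\in T$ we have $P(B(x,R))\ge1/(2n)$. A maximal subset of $T$ with mutual distances greater than $2R$ therefore has at most $2n$ points.

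Around each such point $c$, take the spheres of radii $2Rj/n^2$ for $0\le j\le n^2$. There are at most $4n^3$ spheres in all. Each $x\in T$ lies in some $B(c,2R)$, within distance $2R/n^2$ of a sphere centered at $c$.

In Parts 2–5 we work with one sphere, of radius $r$, and translate its center to the origin. Put $B=B(0,4R)$.

**Part 2: Virtual points.** For any $\theta\in\mathbb R^d$, define
$$v_\theta(y)=r^2-2\langle\theta,y\rangle+|y|^2,\qquad\tilde k_\theta(y)=\phi\big(\max\{v_\theta(y),-1\}\big)1_B(y).$$
If $|\theta|=r$, then $v_\theta(y)=|\theta-y|^2$. We shall use $\theta$ that may lie far outside the sphere.

Say that $\theta$ *shadows* $x\in B(0,2R)$ if $|v_\theta(y)-|x-y|^2|\le2\varepsilon$ for all $y\in B$ outside a set of $P$-measure at most $n^{-10}$. If $\theta$ shadows both $x$ and $x'$, then
$$x\sim x',\qquad s(x)\le Cs(x'),\qquad P\tilde k_\theta^2\le Cs(x)^2 .\tag{3}$$
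These follow from the definition and (K), because $u_x=u_{x'}=R^2$ outside $B$.

Let $w_\theta$ be the supremum of $a(x)$ over the points that $\theta$ shadows, with $w_\theta=0$ if there are none. By (3),
$$|w_\theta\tilde k_\theta|\le C\tau^{-1/2},\qquad P(w_\theta\tilde k_\theta)^2\le C.$$

**Part 3: Most Gaussian perturbations are harmless.** For $z\in\mathbb R^d$, let
$$E_z=\{y\in B:2\gamma|\langle z,y\rangle|>\varepsilon\}.$$
Call $z$ *good* if $P(E_z)\le n^{-10}$ and
$$|\mathbb G(\tilde k_{x+t\gamma z}-k_x)|\le\delta_0\,s(x)\quad\text{for all }|x|=r,\ t\in[0,1],\ \mathbb G\in\mathcal G,\tag{4}$$
where $\delta_0=C\ell^C\gamma^\beta$ with $C$ large. For $|x|=r$ we have
$$v_{x+t\gamma z}(y)=|x-y|^2-2t\gamma\langle z,y\rangle .\tag{5}$$
So if $z$ is good, $x+t\gamma z$ shadows $x$, and it does so with $\varepsilon$ in place of $2\varepsilon$.

We claim that a Gaussian vector $\xi$ independent of the data is good with probability at least $1-n^{-30}$.

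For fixed $y$, the Gaussian tail bound gives
$$\mathbb P(y\in E_\xi)\le2\exp\{-\varepsilon^2/(128R^2\gamma^2)\}\le n^{-50}.$$
Except with probability $n^{-40}+2n^{-49}$, therefore, $P(E_\xi)\le n^{-10}$ and $E_\xi$ contains no observation.

Given $\xi=z$, consider
$$\psi^t(y,u)=1_{B\setminus E_z}(y)\,\{\phi(u-2t\gamma\langle z,y\rangle)-\phi(u)\}.$$
By (K), $|\psi^t|+|\partial_u\psi^t|\le C\varepsilon^\beta e^{-u/2}$. Apply (2) for each $t=j/n^2$, $0\le j\le n^2$. The map $t\mapsto\psi^t$ is $C$-Lipschitz in the supremum norm, and $n^{-3/2}\le\gamma s(x)$. Hence, except with probability $8n^{-48}$,
$$|\mathbb G\psi^t_x|\lesssim\gamma^\beta s(x)\quad\text{for all }x,\ t\in[0,1],\ \mathbb G\in\mathcal G .$$

By (5), the remainder $\tilde k_{x+t\gamma z}-k_x-\psi_x^t$ vanishes on $B\setminus E_z$. It is bounded by $An^{-20}$ outside $B$ and by $C$ on $E_z$. It thus contributes at most $Cn^{-9}$ to the left side of (4). This proves the claim.

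Let $\mathcal A$ be the set of good $z$, which depends on the data. By Markov's inequality and a union bound over the spheres, outside a data event of probability $4n^{-17}$,
$$\mathbb P(\xi\notin\mathcal A\mid\text{data})\le n^{-10}\quad\text{for every sphere.}\tag{6}$$
From now on, condition on data satisfying (6), and also (2) for $\psi=\phi/A$.

**Part 4: Construction and upper bound.** Put $\rho=r/\gamma\le2Rn$. Independently of the data, draw
$$J=\lceil n/\bar\Phi(\rho)\rceil$$
standard Gaussian vectors $\xi_j$. Keep those $\theta=\gamma\xi_j$ for which $|\theta|\ge r$. Our family consists of the zero function and all $w_\theta\tilde k_\theta$, over all spheres and all kept $\theta$. Its size $M$ satisfies $\log(2M)\lesssim\gamma^{-2}$.

Log-concavity gives $\bar\Phi(t+\rho)\le2\bar\Phi(t)\bar\Phi(\rho)$ for $t,\rho\ge0$. By (F2) and (6), all the $\xi_j$ lie in $\mathcal A\oplus\rho$, except with probability
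$$2Jn^{-10}\bar\Phi(\rho)\le4n^{-9}.$$
This holds for all spheres at once, except with probability $16n^{-6}$.

On that event, each kept $\theta$ has a good $z$ with $|\theta-\gamma z|\le r\le|\theta|$. By continuity, $x=\theta-t\gamma z$ lies on the sphere for some $t\in[0,1]$. Since $\theta$ shadows $x$, (3) gives $w_\theta\le a^+(x)$ and $w_\theta\le C/s(x)$. By (4),
$$w_\theta|\mathbb G\tilde k_\theta|\le a^+(x)|\mathbb Gk_x|+C\delta_0\le S_{\mathbb G}(a^+)+C\delta_0 .$$

**Part 5: Lower bound.** For each $\mathbb G\in\mathcal G$, choose $x$, depending only on the data, with $a(x)|\mathbb Gk_x|\ge S_{\mathbb G}(a)-\gamma$. If $x\notin T$, then (2) gives $S_{\mathbb G}(a)\lesssim\gamma+(n\tau)^{-1/2}$, and there is nothing to prove.

Otherwise, take the sphere supplied by Part 1. It contains a point $\tilde x=r\mathbf u$, with $|\mathbf u|=1$, within distance $2R/n^2$ of $x$. Let $\mathcal A'=\{z\in\mathcal A:\langle z,\mathbf u\rangle\ge0\}$. The Gaussian shift formula and (6) give
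$$\mathbb P(\xi\in\rho\mathbf u+\mathcal A')=e^{-\rho^2/2}\,\mathbb E\big[e^{-\rho\langle\xi,\mathbf u\rangle}1_{\mathcal A'}(\xi)\big]\ge\bar\Phi(\rho)-e^{-\rho^2/2}n^{-10}\ge\tfrac12\bar\Phi(\rho).$$
The last step uses $\bar\Phi(\rho)\ge e^{-\rho^2/2}/\{C(1+\rho)\}$ and $\rho\le2Rn$.

Hence, except with probability $e^{-n/2}$, one of the draws gives $\theta=\tilde x+\gamma z$ with $z\in\mathcal A'$. This $\theta$ is kept, because $\langle\theta,\mathbf u\rangle\ge r$.

On $B$ we have $\big||x-y|^2-|\tilde x-y|^2\big|\le24R^2/n^2\le\varepsilon$. So $\theta$ shadows $x$, and $w_\theta\ge a(x)$. Also $s(\tilde x)\le Cs(x)$ by (3). Since $k_x(y)$ is $C$-Lipschitz in $x$,
$$|\mathbb G(k_x-k_{\tilde x})|\le CRn^{-3/2}\le\delta_0s(x).$$
By (4),
$$w_\theta|\mathbb G\tilde k_\theta|\ge a(x)\{|\mathbb Gk_x|-C\delta_0s(x)\}\ge S_{\mathbb G}(a)-\gamma-C\delta_0 .$$

The total failure probability, over the data and the draws, is at most $Cn^{-2}$. By Fubini's theorem, some fixed realization of the draws has failure probability at most $Cn^{-2}$ over the data. ∎

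### Three auxiliary lemmas

**Lemma 7.** *For the Gaussian kernel and $\mathbb G\in\mathcal G$, the function $H(x)=\mathbb Gk_x$ satisfies*
$$|\nabla H(x)|\lesssim\sup_{B(x,1/R)}|H|+n^{-2}.$$

*Proof.* For a unit vector $\mathbf u$, the function $t\mapsto H(x+t\mathbf u)$ is entire and is bounded by $C\sqrt n$ on the complex unit disc. Its Taylor polynomial $q$ of degree $k=\lceil10\ell\rceil$ therefore approximates it to within $n^{-2}$ on $[-1/R,1/R]$. Markov's inequality for polynomials gives $|q'(0)|\le Rk^2\sup_{[-1/R,1/R]}|q|$. ∎

**Lemma 8.** *Consider two i.i.d. samples of $n$ centered vectors in $\mathbb R^M$, with coordinates bounded by $C\tau^{-1/2}$ and variances at most $C$. Let $L\ge\max(1,\log2M)$, and suppose that the two covariance matrices differ entrywise by at most $C\sqrt{L/(n\tau)}$. Divide each sum by $\sqrt n$. The maximum norms of the resulting vectors are at Lévy distance at most $CL^{1/2}(n\tau)^{-1/8}$.*

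*Proof.* Put $\delta=L^{1/2}(n\tau)^{-1/8}$, which we may assume is at most $1$, and put $b=L/\delta$. Append the negatives of all coordinates, and define
$$\Lambda(z)=b^{-1}\log\sum_je^{bz_j},\qquad\pi_j=\partial_j\Lambda .$$
Let $F=\chi((\Lambda-t)/\delta)$, where $\chi$ is a fixed smooth function with $1_{(-\infty,1]}\le\chi\le1_{(-\infty,2]}$. Since $0\le\Lambda(z)-\max_jz_j\le\delta$,
$$1\{\max_jz_j\le t\}\le F(z)\le1\{\max_jz_j\le t+2\delta\}.$$

The $k$-th derivative of $\Lambda$ in direction $y$ is $b^{k-1}$ times the $k$-th cumulant of $(y_j)$ under the probability vector $\pi$. Hence
$$\sum_{j,k}|\partial_{jk}F|\le CL\delta^{-2},\qquad|D^3F(z)[y,y,y]|\le CL^2\delta^{-3}\sum_j\pi_j(z)|y_j|^3 .$$

Each normalized summand $y$ has $b\|y\|_\infty\le C$, so $\pi_j(z+uy)\le C\pi_j(z)$ for $0\le u\le1$. Also $\mathbb E|y_j|^3\le Cn^{-1}(n\tau)^{-1/2}$. Exchange the summands one at a time, expanding $F$ about the sum $z$ of the others, which is independent of $y$. The total change in $\mathbb EF$ is at most
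$$C(L^{3/2}\delta^{-2}+L^2\delta^{-3})(n\tau)^{-1/2}\le C\delta .\qquad∎$$

**Lemma 9.** *In the setting of Lemma 2, suppose that with probability at least $1-Cn^{-2}$ we have $S_{\mathbb G}(a^+)\le S_{\mathbb G}(a)+\delta_1$ for all $\mathbb G\in\mathcal G$. Then*
$$\mathsf L\big(S_{\mathbb G_{2n}}(a),S_{\mathbb G_n}(a)\big)\lesssim\delta_1+\gamma^\beta+\gamma^{-1}(n\tau)^{-1/8}.$$
*With probability at least $1-C/n$, the same bound holds for $\mathsf L^*(S_{\mathbb G_n^*}(a),S_{\mathbb G_n}(a))$.*

*Proof.* By Lemma 2, each $S_{\mathbb G}(a)$ is within $\delta+\delta_1$ of $\max_j|\mathbb Gf_j|$, except with probability $Cn^{-2}$. For $\mathbb G_n^*$, Markov's inequality makes the conditional failure probability at most $1/n$, outside a sample event of probability $C/n$.

It remains to apply Lemma 8 with $L=\log(2M)+\ell\lesssim\gamma^{-2}$, where we may assume $L\le n\tau$. For $\mathbb G_{2n}$, group the observations in pairs and divide each pair sum by $\sqrt2$. The covariances then agree exactly with those of $\mathbb G_n$.

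For $\mathbb G_n^*$, note that $|f_jf_k|\le C/\tau$ and $P(f_jf_k)^2\le C/\tau$. Apply Bernstein's inequality to all $f_j$ and all $f_jf_k$. With probability at least $1-1/n$, the sample covariances are then within $C\sqrt{L/(n\tau)}$ of the true ones. ∎

### Proof of Theorems 3(a) and 5(a)

Take $\tau=\sigma^2$, $a\equiv1/(\sqrt2\sigma)$ and $\gamma=N^{-1/(8+8\beta)}$. We may assume $\Delta_n<1$, which ensures the hypotheses of Lemma 2. Since $a^+=a$, Lemma 9 proves Theorem 5(a). It also gives
$$\mathsf L\big(\sqrt{2n}M_{2n}/\sigma,\ \sqrt nM_n/\sigma\big)\le C\ell^CN^{-\beta/(8+8\beta)} .$$

This bound holds at every sample size, being trivial when it exceeds $1$. Keep $P$ and $d$ fixed, and apply it at $n,2n,4n,\dots$. The bounds sum to
$$C\sum_{j\ge0}(\ell+j)^C(2^jN)^{-\beta/(8+8\beta)}\lesssim N^{-\beta/(8+8\beta)} .$$
By (F6), $\sqrt mM_m$ converges in law to $Z$ as $m\to\infty$. The triangle inequality for $\mathsf L$ now proves Theorem 3(a). ∎

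### Proof of Theorems 3(b) and 4(a)

Take
$$\tau=N_\lambda/n,\qquad\gamma=gN_\lambda^{-1/16},\qquad\eta=\gamma/g^2=\gamma^{-1}N_\lambda^{-1/8}.$$
We may assume $\Delta_{n,\lambda}<1$, so that every $\tilde O(\eta)$ term below is small. Then $\gamma\ge N_\lambda^{-1/2}$ and $\lambda\ge\tau\ge1/n$.

**Part 1: Local estimates.** Splitting the integrals at $|x-y|=R$ gives
$$\|\nabla^2p\|\lesssim p+\lambda,\qquad|\nabla\log(p+\lambda)|+|\nabla\log s|\le CR .\tag{7}$$
By (2), (7) and Lemma 7, with probability at least $1-4n^{-50}$, each $H(x)=\mathbb Gk_x$ with $\mathbb G\in\mathcal G$ satisfies
$$|H|+|\nabla H|\lesssim s .\tag{8}$$
We work on this event. Since $s^2\le p+\lambda$, we have $s/\sqrt n\le(p+\lambda)N_\lambda^{-1/2}$. Thus, for $F\in\{p,\hat p,\hat p^*\}$,
$$|F-p|+|\nabla F-\nabla p|\lesssim\gamma(p+\lambda).\tag{9}$$

If $x\sim x'$, then outside a set of $P$-measure at most $2n^{-10}$,
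$$|k_x-k_{x'}|\le C\varepsilon k_{x'}+Cn^{-20}.\tag{10}$$

By (9) and (10), for a suitable $C$ the set
$$U=\{x:|p(x)-\lambda|\le C\ell^C\gamma\lambda\}$$
contains $D$, $\hat D$, $\hat D^*$, and every $x$ such that $x\sim x'$ for some $x'\in D$. By (G), $|\nabla p|\ge g\lambda$ on $U$.

**Part 2: Linearization.** Let $x\in U$ and $F\in\{p,\hat p,\hat p^*\}$. Put $t_x=|F(x)-\lambda|/|\nabla p(x)|$, so that $t_x\lesssim\gamma/g$. By (7) and (9), on $B(x,2t_x)$ we have
$$|\nabla F-\nabla p(x)|\lesssim\lambda\gamma/g\le\eta|\nabla p(x)|.$$
The intermediate value theorem along $\pm\nabla p(x)$ bounds the distance from $x$ to $\{F=\lambda\}$ from above. The mean value theorem bounds it from below. Together they give
$$\operatorname{dist}(x,\{F=\lambda\})=(1+\tilde O(\eta))\,t_x .\tag{11}$$

Define $V_H=|H|/(\kappa|\nabla p|)$ on $U$. For $x_0\in D$ we have $s(x_0)\le\sqrt2\kappa|\nabla p(x_0)|$, so $V_H(x_0)\lesssim1$. By (7) and (8),
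$$|V_H(x)-V_H(x_0)|\lesssim\eta\quad\text{whenever }|x-x_0|\lesssim\gamma/g .$$
By (11), each point of $U$ is within $\tilde O(\gamma/g)$ of each of $D,\hat D,\hat D^*$. Therefore
$$\text{the suprema of }V_H\text{ over }U,\ D,\ \hat D,\ \hat D^*\text{ differ by }\tilde O(\eta).\tag{12}$$

Set $a=1_D/(\sqrt2\kappa|\nabla p|)$, so that $a\le1/s$ and $\sup_DV_H=\sqrt2S_{\mathbb G}(a)$. Both $|\hat p-\lambda|$ on $D$ and $|p-\lambda|$ on $\hat D$ equal $|\mathbb G_nk_x|/\sqrt n$. By (11) and (12), both directed distances between $D$ and $\hat D$ are
$$\frac{\kappa}{\sqrt n}\big\{\sqrt2S_{\mathbb G_n}(a)+\tilde O(\eta)\big\}.\tag{13}$$
The same argument gives (13) for $\hat D$ and $\hat D^*$, with $\mathbb G_n^*$ in place of $\mathbb G_n$.

**Part 3: The weight is nearly invariant.** The length of the gradient can be written using distances alone:
$$|\nabla p(x)|^2=\iint k_x(y)k_x(y')\,\frac{|x-y|^2+|x-y'|^2-|y-y'|^2}{2}\,dP(y)\,dP(y').$$
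The fraction equals $\langle y-x,y'-x\rangle$, so the integrand is bounded by $1$.

Let $x\sim x'\in D$, and compare the integrands at $x$ and $x'$. Pairs with $y$ or $y'$ in the exceptional set $\{|u_x-u_{x'}|>4\varepsilon\}$ contribute $O(n^{-10})$. If a nonexceptional $y$ is at distance at least $R$ from $x$ or $x'$, then both squared distances are at least $R^2-1$, and both integrands are $O(n^{-10})$. The same applies to $y'$. For all other pairs, the integrands differ by at most $C\varepsilon R^2k_{x'}(y)k_{x'}(y')$. Hence
$$|\nabla p(x)|^2=|\nabla p(x')|^2+\tilde O(\gamma\lambda^2)=(1+\tilde O(\eta))|\nabla p(x')|^2 .$$

It follows that $a^+\le(1+\tilde O(\eta))1_U/(\sqrt2\kappa|\nabla p|)$. By (12), $S_{\mathbb G}(a^+)\le S_{\mathbb G}(a)+\tilde O(\eta)$.

**Part 4: Conclusion.** Lemma 9 now applies with total error $\tilde O(\eta)$. Together with (13), it proves Theorem 4(a). The weight $a$ does not depend on $n$. Summing over the sample sizes $2^jn$ as before and using (F6) gives
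$$\mathsf L\big(\sqrt2S_{\mathbb G_n}(a),\,Z_\lambda/\kappa\big)\lesssim\eta .$$
With (13), this proves Theorem 3(b). ∎

### Proof of the coverage statements

Let $Y$ be either normalized loss, $Y^*$ its bootstrap version, and $\epsilon$ the Lévy bound just proved. We now enlarge the constant in $\Delta_n$ and $\Delta_{n,\lambda}$. The claims are trivial when these exceed $1$, so we may assume that $\epsilon\le1/(C\ell^C)$ for any prescribed $C$.

Let $q_u$ be the $u$-quantile of $Y$, and $\hat q$ the conditional $(1-\alpha)$-quantile of $Y^*$. On the event $\mathsf L^*(Y^*,Y)\le\epsilon$,
$$q_{1-\alpha-\epsilon}-\epsilon\le\hat q\le q_{1-\alpha+\epsilon}+\epsilon,$$
where a bound is omitted if its index lies outside $(0,1)$. Consequently,
$$\mathbb P(Y\le\hat q+2\epsilon)\ge1-\alpha-\epsilon-C/n,\qquad\mathbb P(Y\le\hat q-2\epsilon)\le1-\alpha+\epsilon+C/n .\tag{14}$$

**Theorems 4(b) and 5(b).** By (1), $\hat\sigma\ge\sigma/2$ with probability at least $1-C/n$. By (1), (7), (9) and (11), $\hat\kappa=(1+\tilde O(\eta))\kappa$ with the same probability. The normalized margins are therefore at least $1/(2\ell)$, and (14) applies. For the second inequality of Theorem 4(b), note also that $\sup_{x\in D}\operatorname{dist}(x,\hat D)$ differs from $W_n$ by $\tilde O(\eta\kappa/\sqrt n)$, by (13).

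**Theorem 4(c).** By (8) and (13), $\sqrt nW_n/\kappa\lesssim1$ with high probability. Theorem 3(b) and (F3) then give $\mathbb EZ_\lambda/\kappa\lesssim1$. By (F4), the distribution function of $Z_\lambda/\kappa$ is $\tilde O(v^{-2})$-Lipschitz.

The normalized directed distance is within Lévy distance $\tilde O(\eta)$ of $Z_\lambda/\kappa$. So is the conditional law of $Y^*$, with probability at least $1-C/n$. By the Lipschitz bound, the corresponding Kolmogorov distances are $\tilde O(\eta/v^2)$, which gives the claim.

**Theorem 5(c).** By (14), it suffices to show that $\hat q\ge1/(C\ell^C)$ with probability at least $1-C/n$.

Translate so that $Pk_0^2\ge\sigma^2/2$. Let $X,X'$ be independent with law $P$, and put $k=k_0(X)$ and $k'=k_0(X')$. For $H(x)=\mathbb G_nk_x$,
$$2\,\mathbb E\{H(0)^2+|\nabla H(0)|^2\}=\mathbb E\{(k-k')^2+|kX-k'X'|^2\}\ge\mathbb E\,\frac{k^2|X-X'|^2}{1+|X'|^2}.$$
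The inequality is Cauchy–Schwarz applied to $k(X-X')=(kX-k'X')-(k-k')X'$.

On $\{|X|\le R\}$, the last integrand is at least $k^2\min(1,|X-X'|^2)/(CR^2)$. Moreover,
$$\mathbb E\big[\min(1,|X-X'|^2)\mid X\big]\ge1-P\omega_X^2\ge1-\sigma^2\ge\tfrac12 .$$
Thus $\mathbb E\{H(0)^2+|\nabla H(0)|^2\}\ge\sigma^2/(C\ell)$. Lemma 7 then gives $\mathbb EY^2\ge1/(C\ell^C)$ for $Y=\sqrt nM_n/\sigma$.

We always have $Y\le n$, and by Lemma 1, $Y\lesssim1$ except with probability $n^{-50}$. Hence $\mathbb P(Y>t)\ge t$ for some $t=1/(C\ell^C)$. Theorem 3(a) gives $\mathbb EZ/\sigma\ge t^2/4$, and (F3) gives $\operatorname{median}(Z)/\sigma\ge1/(C\ell^C)$.

Finally, since $\alpha\le1/4$, Theorems 3(a) and 5(a) give $\hat q\ge\operatorname{median}(Z)/\sigma-2\epsilon$ with probability at least $1-C/n$. ∎

### Proof of Theorem 6

With probability at least $1-1/n$, the observations are distinct. After permuting coordinates, we may take $X_i$ to be the $i$-th support point.

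Let $\nu_i+1$ be the number of times $X_i$ is resampled. Then $\sum_i\nu_i=0$ and $\max_i|\nu_i|=O_P(\log n)$. The empirical distribution of the $\nu_i$ converges in probability, together with its moments, to the law of $\nu=\text{Poisson}(1)-1$. This law has $\mathbb E\nu_-^2=1/e$ and $\mathbb E\nu_+^2=1-1/e$.

**Part (a).** Here $k_x(e_j)=e^{-(1+|x|^2)/2}e^{x_j}$. Let $\mu\in\mathbb R^d$ have coordinates summing to zero. The bound $|e^t-1-t|\le t^2e^{|t|}$ gives, uniformly in $x$,
$$\sum_j\mu_jk_x(e_j)=e^{-(1+|x|^2)/2}\langle\mu,x\rangle+O(\|\mu\|_\infty).\tag{15}$$
Over $\mathbb K$, the first term has maximum $|\mu_+|/e$ and minimum $-|\mu_-|/e$, where $\mu_\pm$ are the positive and negative parts of $\mu$.

The three processes correspond to the following weights, with $\xi_j$ independent standard normal variables and $\bar\xi$ their average.

| Process | $\mu_j$ | Limit of $(\lvert\mu_+\rvert^2,\lvert\mu_-\rvert^2)$ |
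|---|---|---|
| $\mathbb G_n$ | $n^{-1/2}1_{j\le n}-\sqrt n/d$ | $(1,\,0)$ |
| $\mathbb G_n^*$ | $n^{-1/2}\nu_j1_{j\le n}$ | $(1-1/e,\,1/e)$ |
| $\mathbb B$ | $d^{-1/2}(\xi_j-\bar\xi)$ | $(1/2,\,1/2)$ |

In each case $\|\mu\|_\infty\to0$ in probability. This proves the three limits.

The same expansion gives $p(x)=e^{-(1+|x|^2)/2}+O(d^{-1/2})$. So for $\lambda=1/e$, the set $D\cap\mathbb K$ contains a point $x_n=t_nn^{-1/2}\sum_{i\le n}e_i$ with $t_n\to1$. By (15), $\sqrt n(\hat p(x_n)-\lambda)\to1/e$. But $\sqrt n\,\hat m_+\to\sqrt{1-1/e}/e<1/e$, so $x_n$ is excluded with probability tending to one.

**Part (b).** Now $k_x(e_j/\sqrt2)=(\tfrac12-|x|^2+\sqrt2x_j)_+^b$. At $x=(2n)^{-1/2}\sum_{i\le n}e_i$, we have $\hat p(x)=n^{-b/2}$ and $p(x)=(n/d)n^{-b/2}$. Hence
$$n^{b/2}M_n\ge1-n^{-2}.$$

Put $q=2/(2-b)<2$. Then $\|\nu\|_q<\|\nu\|_2=1$, so we can fix $\eta>0$ with $(1+2\eta)^{b/2}\|\nu\|_q<1$.

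Suppose first that $|x|^2\le\frac12+\eta$. We use $\sum_i\nu_i=0$, the bound $|(t+u)_+^b-t_+^b|\le|u|^b$, and Hölder's inequality to get
$$|\hat p^*(x)-\hat p(x)|\le\frac1n\sum_i|\nu_i|\,|\sqrt2x_i|^b\le\Big(\frac1n\sum_i|\nu_i|^q\Big)^{1/q}\Big(\frac{1+2\eta}{n}\Big)^{b/2}.$$

If instead $|x|^2>\frac12+\eta$, then $k_x(X_i)\ne0$ requires $|x|\le2$ and $\sqrt2x_i>\eta$. At most $8/\eta^2$ indices qualify, so the supremum of $|\hat p^*-\hat p|$ over such $x$ is $O_P(\log n/n)$.

The margin in $\hat m_+$ is $o(n^{-b/2})$. Therefore
$$n^{b/2}\hat m_+\le(1+2\eta)^{b/2}\|\nu\|_q+o(1).$$
This is eventually smaller than $1-n^{-2}$, so $\mathbb P(M_n\le\hat m_+)\to0$. ∎
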